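# Minimal Heat for Driving a Weakly Noisy Mean-Field Neural Network into Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much heat must a high-dimensional non-reciprocal system release on its way from rest to chaos? We answer this question, raised by Pham, Alonso and Proesmans, for the dynamical mean-field theory of a random recurrent neural network at weak noise $\sigma$. The network starts in uncoupled equilibrium and is controlled through a bounded, non-negative gain. We first prove that raising the variance of the activity to $A$ releases at least $cA^3-\sigma^2$ of heat per neuron, however slowly it is done. We then call a protocol successful if the subsequent correlation function matches that of a chaotic steady state, with relative error $1/L$, over $L$ correlation times. As $\sigma\to0$ at fixed large $L$, the least heat over all protocols, durations and chaotic targets is $3^{1/4}\sqrt L\,\sigma$, up to a relative error $O(L^{-1/3})$. The cost of entering chaos thus scales as the square root of the temperature. An explicit protocol attains it and lands at a distance of order $\sqrt\sigma$ beyond the transition. The edge of chaos is parametrically more expensive to reach, and no quench or linear ramp achieves the optimal scaling.

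---

*Introduction.* A large network with random non-reciprocal couplings passes from quiescence to chaos as the coupling strength grows. Dynamical mean-field theory (DMFT) describes this transition with and without noise [1–3], and it can be derived rigorously for models of this kind [4]. Following work on discrete-time spin systems [5], Pham, Alonso and Proesmans [6] computed the steady entropy production rate of such a network. It equals one per neuron at the onset of chaos and grows as the inverse temperature in the chaotic phase. They singled out as a central open problem the protocol that takes the network into chaos with the least heat.

Optimal driving is well understood for simple traps [7], for fully controllable potentials [8], and within response theory for passive [9] and active [10] systems. For neural networks, the cost of a given time-dependent drive can be evaluated in mean-field theory [11,12], but both of these works leave the optimisation open. In the present problem a single parameter steers an infinite-dimensional state, the duration is unrestricted, and the path crosses a critical point.

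Here we solve the problem in the weak-noise limit. We prove lower bounds that hold for every bounded non-negative protocol, and we construct a protocol that matches them. Its cost has two parts. The network must first wait at criticality, producing entropy at the unit rate found in [6], until it has filtered slow fluctuations out of the thermal noise. It must then amplify these fluctuations. Targets near the transition are slow to prepare and distant ones are costly to amplify, so the cheapest target lies in between.

*Model.* We give the network of [6] a time-dependent gain $g(t)$:
$$\dot x_i=-x_i+f\Big(g(t)\sum_{j\ne i}J_{ij}x_j\Big)+\xi_i. \tag{1}$$
The $J_{ij}$ are independent centred Gaussians of variance $1/N$. The $\xi_i$ are independent white noises of strength $\sigma^2=2k_BT$, with $0<\sigma\le1$. The transfer function is odd, bounded and $C^1$, with $0<f'\le1$ and $f(h)=h-h^3/3+O(h^5)$. The main example is $f=\tanh$.

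We fix any $g_{\max}>1$. A *protocol* is a measurable function $g:[0,\infty)\to[0,g_{\max}]$. For $t<0$ we set $g=0$, and the network is in thermal equilibrium.

*DMFT description.* For $N\to\infty$ a representative neuron obeys
$$\dot x=-x+u+\xi,\qquad u=f(g\eta),\qquad \langle\eta_t\eta_s\rangle=C(t,s)\equiv\langle x_tx_s\rangle, \tag{2}$$
where $\eta$ is a centred Gaussian process independent of $\xi$. All our results concern Eq. (2), so the thermodynamic limit is taken before the protocol is optimised. We call $A_t=C(t,t)$ the activity.

The heat flux per neuron is $\dot q=\langle(u-x)\circ\dot x\rangle=\langle(u-x)^2\rangle-\sigma^2/2$ [6,11]. Write $x=m+x^{\rm eq}$, where $x^{\rm eq}$ is the stationary solution of $\dot x^{\rm eq}=-x^{\rm eq}+\xi$, and $\dot m=u-m$ with $m_t=0$ for $t\le0$. The two parts are independent and $x^{\rm eq}$ has variance $\sigma^2/2$. The heat released up to time $t_f$ is therefore
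$$Q=\int_0^{t_f}\dot q\,dt,\qquad \dot q=\langle\dot m^2\rangle\ge0 . \tag{3}$$

Let $Z$ be a standard Gaussian, and let $f_j(b)$, $j=1,3,5,\dots$, be the coefficients of $f(bZ)$ in the orthonormal Hermite basis. As in [6], a *steady state* at constant gain $J$ is an even function $C_J(\tau)$ that decays to zero and satisfies, for $\tau>0$,
$$\ddot C_J=C_J-\sum_j f_j\big(J\sqrt{A_J}\big)^2\Big(\frac{C_J}{A_J}\Big)^j,\qquad \dot C_J(0^+)=-\frac{\sigma^2}2, \tag{4}$$
with $A_J=C_J(0)$. Its correlation time is $1/\omega$, where $\omega^2=1-f_1^2/A_J$. Its entropy production rate is $1-2\ddot C_J(0^+)/\sigma^2$. Following [3,6], we call the state *chaotic* when this rate is at least one. Equality defines the edge of chaos, where $\epsilon\equiv J-1$ is of order $\sigma$.

*The control problem.* A protocol aimed at a steady state with $J\le g_{\max}$ holds $g=J$ after some time $t_f$. We call it *successful*, with fidelity $L$, if
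$$\Big|\frac{C(t,s)}{C_J(t-s)}-1\Big|\le\frac1L\qquad\text{for all }t,s\in[t_f,t_f+L/\omega]. \tag{5}$$
Let $Q_L(J,\sigma)$ be the infimum of the heat (3) over all successful protocols and all $t_f$.

Throughout, $L\ge L_0$ is fixed. We write $X\approx Y$ when $\limsup|X/Y-1|\le K_0L^{-1/3}$ in the stated limit. The symbols $L_0,K_0,c_0$ denote positive absolute constants.

*Absence of a quasi-static route.* Without noise, the flux (3) vanishes at fixed points. One might hope to build up activity for free by creeping along a branch of them. This is impossible.

**Theorem 1.** *There is $c>0$, depending only on $f$, such that every protocol satisfies, for every $t_f$,*
$$Q\ge cA_{t_f}^3-\sigma^2. \tag{6}$$

The proof (Appendix A) shows that two approximate fixed points cannot have an intermediate overlap. This type of obstruction is known in random optimisation as an overlap gap [13]. By Eq. (6), any target that becomes cheap as $\sigma\to0$ must lie near the transition.

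*Solution of the control problem.* Near the transition, and for $\sigma\ll\epsilon$, the chaotic state has $A_J\sim\epsilon$, $\omega\sim\epsilon/\sqrt3$ and $C_J(\tau)\simeq A_J\operatorname{sech}\omega\tau$. This is the profile found in [1,2]; see Appendix B.

**Theorem 2.** *Along any sequence of chaotic steady states with*
$$\epsilon\to0,\qquad \sigma=O(\epsilon^2),\qquad \epsilon\ln(1/\sigma)\to0, \tag{7}$$
*the minimal heat is*
$$Q_L(J,\sigma)\approx\frac{\epsilon^2}{\sqrt3}+\frac{3L\sigma^2}{4\epsilon^2}. \tag{8}$$
*For small $\epsilon$, the protocol (11) below is successful, and its heat satisfies Eq. (8). It also maintains the steady state over a much longer time:*
$$|C(t,s)-C_J(t-s)|\le A_J/L\qquad\text{for all }t,s\in[t_f,t_f+c_0L/\omega^2]. \tag{9}$$

To define the protocol, we write the target profile as a mixture of Gaussians:
$$\operatorname{sech}\tau=\int_0^\infty e^{-\tau^2/4y}\,\frac{2W(y)}{\sqrt{\pi y}}\,dy,\qquad W(y)=e^{-y}\prod_{j\ge1}(1-e^{-8jy})^3. \tag{10}$$
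This is a classical theta-function identity [14]. Put $\ell=L/2+L^{2/3}$, let $y_0$ be the smallest solution of $W(y_0)=\omega^{3/4}$, and put $t_1=(\ell-y_0)/\omega^2$. We choose $g$ so that the *effective gain* $\alpha=g\langle f'(g\eta)\rangle$ equals
$$\alpha(t)=\begin{cases}1+\dfrac{\omega^2}{2}\,\dfrac{W'}{W}(\ell-\omega^2t), & 0\le t\le t_1,\\[2mm] 1+\omega, & t_1<t\le t_f.\end{cases} \tag{11}$$
The second stage ends when the linear network with gain $\alpha$ reaches activity $A_J$. During that stage,
$$g(t)=1+\frac{\epsilon}{\sqrt3}+\epsilon\,e^{-2\omega(t_f-t)}+o(\epsilon). \tag{12}$$
The gain thus overshoots its final value and drops to $J$ at $t_f$.

The two terms of Eq. (8) come from the two stages. Noise that has spent a time $t$ in a critical network has correlation function $e^{-\tau^2/4t}$. An exponential tail extending over $L$ correlation times requires noise of age $L/2\omega^2$. Keeping the network critical for this long costs $\sigma^2/2$ per unit time, which gives the second term. During amplification the correlation time cannot adapt, so the amplitude $a=\sqrt A$ dissipates at rate $\dot a^2+\omega^2a^2$. The best choice is $\dot a=\omega a$, at total cost $\omega A_J$, which gives the first term. Appendices C–E prove that no protocol improves on this picture and that the protocol (11) realises it.

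*Limits and asymptotics.* We now let the target vary as well.

**Theorem 3.** *Let $\sigma\to0$.*

*(a) The infimum over all chaotic steady states with $J\le g_{\max}$ satisfies*
$$\inf_JQ_L(J,\sigma)\approx3^{1/4}\sqrt L\;\sigma. \tag{13}$$
*To this accuracy it is attained by the protocol (11) with $\epsilon=(3\sqrt3L/4)^{1/4}\sqrt\sigma$.*

*(b) There is $c>0$ such that, for small $\sigma$, every chaotic steady state with $\epsilon\le\sigma^{4/7}$ has $Q_L\ge c\,\sigma^{6/7}$. This includes the edge of chaos.*

*(c) If successful protocols with chaotic targets have $Q=O(\sigma)$, then $\epsilon\asymp\sqrt\sigma$ and, for some $c>0$,*
$$\sup_{0\le s\le c/\sigma}\Big|\int_{t_f-s}^{t_f}(g-1)\,dt\Big|=O\big(\ln(1/\sigma)\big). \tag{14}$$
*In particular, $Q/\sigma\to\infty$ for successful quenches $g=J$ and ramps $g=\min(J,rt)$, whatever the chaotic target, rate and duration.*

The proof is in Appendix F. At the optimum the two stages release equal amounts of heat, and the entropy given to the bath is $2Q/\sigma^2\approx2\cdot3^{1/4}\sqrt L/\sigma$ per neuron. Part (c) shows that every protocol with the optimal scaling must keep its average gain critical for a time of order $1/\sigma$.

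*Conclusions.* We have determined the heat needed to drive a mean-field random network into chaos at weak noise. The constants in Eqs. (8) and (13) are the same for all transfer functions in our class and do not depend on $g_{\max}$. They therefore give a universal thermodynamic constraint near the onset of chaos, of the kind sought in [6].

Some questions remain open. We have not determined $Q_L$ outside the regime (7), and for targets far from the transition we only have the bound (6). Additional controls, such as external inputs or a tunable leak, define different problems and may lower the cost. It would also be useful to know how large a finite network must be to display Eq. (13).

## Appendix A: Derivation of Eq. (6)

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product of random variables. Constants in this appendix depend only on $f$. The Taylor expansion of $f$ gives
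$$f_1=b-b^3+O(b^5),\qquad f_3=-\sqrt{2/3}\,b^3+O(b^5),\qquad \sum_{j\ge5}f_j^2=O(b^{10}). \tag{A1}$$

The activity $A=\|m\|^2+\sigma^2/2$ is bounded, and Eq. (6) is trivial when $A_{t_f}\le\sigma^2$. It therefore suffices to find $a_0,\delta>0$ such that $\|m_{t_f}\|\ge2a$ with $a\le a_0$ implies $Q+\sigma^2\ge\delta^2a^6$. Suppose that this fails for small $a_0$ and $\delta$.

Cut $(-\infty,t_f]$ into intervals of length $a^{-4}$. By Eq. (3), each contains a time at which $\|u-m\|\le\delta a^5$. Select one such time per interval. By Cauchy–Schwarz, $m$ moves by at most $\sqrt2\,\delta a$ between consecutive selected times, and between the last of them and $t_f$. Hence there are consecutive selected times $s_0<\dots<s_n$ with $a/2\le\|m\|\le2a$ at each, and with
$$\|m_{s_0}\|\le a,\qquad \|m_{s_n}\|\ge3a/2.$$

Put $b=g\sqrt A$. The norm $\|u\|=\|f(bZ)\|$ is increasing in $b$ and equals $b+O(b^3)$. Thus $b=\|m\|(1+O(a^2))$ at these times. Let $c_j$ and $c_j'$ be the Hermite coefficients of $u/\|u\|$ at $s_0$ and $s_i$, and let $\rho=\rho_i$ be the correlation coefficient of $x_{s_0}$ and $x_{s_i}$.

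By Mehler's formula, the correlation coefficient of $u_{s_0}$ and $u_{s_i}$ is $\sum_jc_jc_j'\rho^j$. It also equals $\rho+O(\delta a^4)$, because $\|u-m\|\le\delta a^5$ and $\sigma^2\le\delta^2a^6$. Using $\sum c_j^2=\sum c_j'^2=1$, we obtain
$$\frac12\sum_j\Big[(c_j^2+c_j'^2)(\rho-\rho^j)+(c_j-c_j')^2\rho^j\Big]=\rho-\sum_jc_jc_j'\rho^j=O(\delta a^4).$$
For $\rho\ge0$ all terms on the left are non-negative. Keep $j=3$, where $c_3=-\sqrt{2/3}\,b^2+O(b^4)$:
$$a^4\rho(1-\rho^2)+(c_3-c_3')^2\rho^3\le K\delta a^4. \tag{A2}$$

For small $\delta$, the first term excludes $\rho_i\in[1/4,3/4]$. Since $\rho_0=1$ and $|\rho_{i+1}-\rho_i|\le K\delta$, we get $\rho_n>3/4$. But for $i=n$ and small $a_0$ we have $|c_3-c_3'|\ge a^2/2$. This contradicts Eq. (A2). ∎

## Appendix B: Steady states near the transition

From now on we work along sequences with $\sigma\to0$ and pass to subsequences freely. Constants $K,c$ may depend on $f$, $g_{\max}$, $L$ and the sequence. Error terms written as functions of $L$ have absolute constants.

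**Lemma 1.** *For chaotic steady states with $J\le g_{\max}$, we have $A_J\to0$ if and only if $\epsilon\to0$. In that case*
$$A_J=\epsilon+O(\epsilon^2),\qquad \omega\asymp\epsilon,\qquad C_J(\tau)\ge A_Je^{-\omega|\tau|}.$$
*If also $\sigma=o(\epsilon)$, then $\omega\sim\epsilon/\sqrt3$ and $C_J(\tau/\omega)/A_J\to\operatorname{sech}\tau$ uniformly. Chaotic steady states exist whenever $\sigma\ll\epsilon\ll1$.*

*Proof.* For $\rho=C_J/A_J$, Eq. (4) has the first integral
$$\dot\rho^2=\omega^2\rho^2-\sum_{j\ge3}\frac{2f_j^2}{(j+1)A_J}\rho^{j+1},\qquad\text{so}\qquad \omega^2=\frac{\sigma^4}{4A_J^2}+\sum_{j\ge3}\frac{2f_j^2}{(j+1)A_J}. \tag{B1}$$
Thus, for $\tau>0$, $\rho$ is decreasing and at least $e^{-\omega\tau}$.

Chaos means $A_J\le\sum_jf_j^2=\|f(J\sqrt{A_J}Z)\|^2$. Since $|f(h)|<|h|$ for $h\neq0$, this forces $J>1$, and it forces $A_J\to0$ if $J\to1$.

Suppose $A_J\to0$. The same inequality gives $\omega^2\le\sum_{j\ge3}f_j^2/A_J=O(A_J^2)$. By Eq. (A1), $\sqrt{1-\omega^2}=J-J^3A_J+O(A_J^2)$, so $\epsilon=A_J+O(A_J^2)$. The last sum in Eq. (B1) is asymptotic to $A_J^2/3$, which gives the claims on $\omega$.

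If $\sigma=o(\epsilon)$, then in units of $1/\omega$ we have $\rho''=\rho-2\rho^3+o(1)$ and $\rho'(0^+)\to0$. Hence $\rho\to\operatorname{sech}$, and the convergence is uniform by monotonicity.

For existence, fix $b>0$. The second relation in Eq. (B1) reads $A^2-2A\sum_{j\ge1}f_j(b)^2/(j+1)=\sigma^4/4$. Its positive root defines a steady state with $J=b/\sqrt A$. For $\sigma\ll b^2\ll1$ we find $J=1+b^2+O(b^4)$ and $\omega^2\sim A^2/3$, while $f_3^2/A\sim2A^2/3$. The state is therefore chaotic. Continuity in $b$ completes the proof. ∎

## Appendix C: Linear and nonlinear parts of the dynamics

Write $\xi=\sigma\dot B$. Let $H$ be the $L^2$ space generated by the Brownian motion $B$ and by independent standard Gaussians $\zeta_1,\zeta_2,\dots$. Let $S$ be the isometry that sends the $j$th element of an orthonormal basis of $H$ to $\zeta_j$. Then $\dot m=-m+f(gS(m+x^{\rm eq}))$ is a Lipschitz differential equation in $H$. Its solution realises Eq. (2) with $\eta=Sx$. Nothing is lost, since the covariance solving Eq. (2) is unique by Gronwall's lemma.

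We split the response into a linear part and a residual, as in linear-equivalence descriptions of such networks [15]:
$$u=\alpha Sx+n,\qquad \alpha=f_1(g\sqrt A)/\sqrt A .$$
The residual $n$ contains only Hermite polynomials of degree at least three. It is therefore orthogonal to the range of $S$ and to all Wiener integrals. The Wiener integrals also lie in $\ker S^*$. By Eq. (A1) and $f'>0$,
$$\alpha=g-g^3A+O(A^2),\qquad cg\le\alpha\le g,\qquad \|n\|^2\le K\alpha A^3. \tag{C1}$$

Define
$$\gamma(t,s)=\int_s^t\alpha,\qquad w(t,s)=e^{\gamma(t,s)-(t-s)},\qquad U(t,s)=w\,e^{\gamma(S-1)},$$
so that $\|U\|\le w$. Duhamel's formula gives $x=x^{\rm lin}+x^{\rm nl}$ with
$$x^{\rm lin}_t=\sigma\sum_{j\ge0}S^j\int_{-\infty}^te^{-(t-s)}\frac{\gamma(t,s)^j}{j!}\,dB_s,\qquad x^{\rm nl}_t=\int_0^tU(t,s)n_s\,ds.$$
For $h,h'\in\ker S^*$ we have $(S^jh,S^lh')=\delta_{jl}(h,h')$. Hence the two parts lie in orthogonal $S$-invariant subspaces. The same identity gives the Bessel kernel familiar from linear asymmetric dynamics [16]:
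$$\big(e^{\gamma(S-1)}h,\,e^{\gamma'(S-1)}h'\big)=\mathcal K(\gamma,\gamma')\,(h,h'),\qquad \mathcal K(\gamma,\gamma')=e^{-\gamma-\gamma'}I_0\big(2\sqrt{\gamma\gamma'}\big). \tag{C2}$$
Put $\kappa(\gamma)=\mathcal K(\gamma,\gamma)=\int e^{-\gamma|e^{i\theta}-1|^2}d\theta/2\pi$. Then $\kappa\asymp(1+\gamma)^{-1/2}$ and $-\kappa'\asymp(1+\gamma)^{-3/2}$. As $\gamma\to\infty$, $\kappa\sim(4\pi\gamma)^{-1/2}$ and $-\kappa'\sim\kappa/2\gamma$.

### The linear part

By Herglotz's theorem, each $z\in H$ has a symmetric spectral measure $\mu_z$ on the circle, with $(S^jz,S^lz)=\int e^{i(j-l)\theta}d\mu_z$. For $x_t^{\rm lin}$ it is $p_t(\theta)\,d\theta/2\pi$, where
$$p_t(\theta)=\sigma^2\int_{-\infty}^tw^2e^{-\gamma|e^{i\theta}-1|^2}ds,\qquad \dot p=2(\alpha\cos\theta-1)p+\sigma^2. \tag{C3}$$
The function $p$ decreases in $|\theta|$ and has bounded integral. Together with the differential equation, this gives $c\sigma^2\le p\le K/|\theta|$. We shall use
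$$P_t=p_t(0)=\sigma^2\!\int w^2ds,\quad A^{\rm lin}_t=\|x_t^{\rm lin}\|^2=\sigma^2\!\int w^2\kappa(\gamma)\,ds,\quad D_t=\|(S-1)x_t^{\rm lin}\|^2=\sigma^2\!\int w^2|\kappa'(\gamma)|\,ds.$$

Since $u-x=(\alpha S-1)x^{\rm lin}+\dot x^{\rm nl}$, the heat flux splits as
$$\dot q+\frac{\sigma^2}2=\int|\alpha e^{i\theta}-1|^2p\,\frac{d\theta}{2\pi}+\|\dot x^{\rm nl}\|^2=(\alpha-1)^2A^{\rm lin}+\alpha D+\|\dot x^{\rm nl}\|^2. \tag{C4}$$
For every $z$, the triangle inequality gives
$$\|(\alpha S-1)z\|\ge\max\big\{|\alpha-1|\,\|z\|,\ \tfrac12\|(S-1)z\|\big\}. \tag{C5}$$
In particular, $D\le4\dot q+2\sigma^2$.

Draw $s$ with density $\sigma^2w(t_f,s)^2\kappa(\gamma(t_f,s))/A^{\rm lin}_{t_f}$, and let $\lambda$ be the law of $y=\omega^2\gamma(t_f,s)$. We call $\lambda$ the *age distribution* of the noise. As $\omega\to0$, locally uniformly in $\tau>0$,
$$\frac{\big(x^{\rm lin}_{t_f},\,e^{\tau(S-1)/\omega}x^{\rm lin}_{t_f}\big)}{A^{\rm lin}_{t_f}}=\int e^{-\tau^2/4y}\,\lambda(dy)+o(1). \tag{C6}$$
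Indeed, by Eq. (C2) the exact integrand is
$$\exp\Big(-\frac{\tau^2}{(\sqrt{y+\omega\tau}+\sqrt y)^2}\Big)\,\frac{\kappa\big(\sqrt{\gamma(\gamma+\tau/\omega)}\big)}{\kappa(\gamma)}.$$
The last ratio is at most one, and it tends to one uniformly for $y$ bounded away from zero. The integrand therefore converges uniformly on $y\ge0$.

### The nonlinear part

Suppose $\dot r=(\alpha S-1)r+h$ with $S^*h=0$. Then $(r,h)=((1-S)r,h)$, so
$$\frac{d}{dt}\|r\|^2=2(\alpha-1)\|r\|^2-\alpha\|(1-S)r\|^2+2\big((1-S)r,h\big)\le2(\alpha-1)\|r\|^2+\frac{\|h\|^2}{\alpha}. \tag{C7}$$
With Eq. (C1), this yields for $s\le t$
$$x_t=U(t,s)x_s+r^{\rm lin}+r^{\rm nl},\qquad \|r^{\rm lin}\|^2\le\sigma^2\!\int_s^t\! w(t,s')^2ds',\qquad \|r^{\rm nl}\|^2\le K\!\int_s^t\! w(t,s')^2A_{s'}^3\,ds'. \tag{C8}$$
Here $r^{\rm lin}$ is the contribution of the noise after time $s$, and it is orthogonal to $x_s$. For $s=0$ we have $r^{\rm nl}=x^{\rm nl}_t$.

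The next lemma shows that the shape of the correlation function is frozen on time scales of order $1/\epsilon$.

**Lemma 2.** *Let $\omega\asymp\epsilon\to0$ and $\sigma=o(\epsilon)$. Let $I$ be an interval of length $O(1/\epsilon)$ starting at $t_*$, on which $A=O(\epsilon)$ and $\int_I|\alpha-1|=O(1)$. Suppose $\|x_{t_*}-z\|^2=o(\epsilon)$, where $\|z\|^2\asymp\epsilon$ and $\|(S-1)z\|^2=O(\epsilon^3)$. Then, along a subsequence, the normalised spectral measure of $z$ in the variable $k=\theta/\omega$ converges to a law $\nu$ with finite second moment. With $\hat\nu$ its characteristic function,*
$$\big(x_{t'},\,e^{\tau(S-1)/\omega}x_t\big)=A_{t_*}w(t,t_*)\,w(t',t_*)\,\big[\hat\nu(\tau+\omega(t-t'))+o(1)\big]$$
*uniformly for $t,t'\in I$ and bounded $\tau\ge0$.*

*Proof.* The second moments are bounded, which gives the limit $\nu$. On $I$ we have $w\asymp1$ and $\gamma(t,t_*)=t-t_*+O(1)$. By Eq. (C8), $\|x_t-U(t,t_*)z\|^2=o(\epsilon)$. Express the inner product through $\mu_z$, and use $\gamma(e^{i\omega k}-1)=i\gamma\omega k+o(1)$ for bounded $k$ and $\gamma=O(1/\omega)$. ∎

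## Appendix D: Derivation of the lower bound in Eq. (8)

### The cost of a given average gain

**Lemma 3.** *Let $I$ be intervals with $|I|/\ln(1/\sigma)\to\infty$, on which the average of $\alpha$ tends to $\bar\alpha$. Then $\bar\alpha\le1$ and*
$$\liminf\frac{2}{\sigma^2|I|}\int_I\dot q\,dt\ge1-\sqrt{1-\bar\alpha^2}.$$

The right side is the steady entropy production rate of a linear random network (cf. [17]). Modulating the gain thus brings no saving.

*Proof.* Fix $\theta\ne0$. Divide the differential equation (C3) by $p$ and integrate. The bounds on $p$ give
$$\frac{\sigma^2}{|I|}\int_I\frac{dt}p\to2(1-\bar\alpha\cos\theta).$$
The limit is non-negative for every $\theta\neq0$, so $\bar\alpha\le1$. By Cauchy–Schwarz,
$$\int_I|\alpha e^{i\theta}-1|^2p\,dt\ \int_I\frac{dt}p\ge\Big|\int_I(\alpha e^{i\theta}-1)\,dt\Big|^2.$$
Equation (C4) and Fatou's lemma now yield
$$\liminf\frac1{\sigma^2|I|}\int_I\dot q\,dt+\frac12\ge\int\frac{|\bar\alpha e^{i\theta}-1|^2}{2(1-\bar\alpha\cos\theta)}\frac{d\theta}{2\pi}=1-\frac12\sqrt{1-\bar\alpha^2}.\qquad∎$$

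### Cheap protocols only filter noise

**Lemma 4.** *Suppose $\bar Q\equiv\max(Q,\sigma)=o(\sigma^{6/7})$, and put $\Delta=4\bar Q/\sigma^2$. Then, uniformly in $t\le t_f$,*
$$\|x_t^{\rm nl}\|^2=o(A_t),\qquad A_t\le K\Delta(\dot q_t+\sigma^2).$$
*Moreover, $\lambda$ gives mass $1-o(1)$ to $[0,g_{\max}\omega^2\Delta]$. If the protocols are successful with chaotic targets, then $\epsilon\to0$ and $\bar Q\ge c\sigma^2/\epsilon^2$.*

*Proof.* Apply Lemma 3 to any sequence of intervals in $(-\infty,t_f]$ of length at least $\Delta$. It gives $\bar\alpha\le\sqrt3/2<0.9$. Thus, for small $\sigma$,
$$w(t,s)\le e^{-(t-s)/10}\qquad\text{whenever }t-s\ge\Delta .$$
The quantities $P$, $A^{\rm lin}$ and $D$ are at least $c\sigma^2$, so ages above $\Delta$ contribute negligibly to them. This proves the claim about $\lambda$. Younger noise has $\gamma\le g_{\max}\Delta$. The bounds on $\kappa$ and $\kappa'$, with Cauchy–Schwarz for the third inequality, then give
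$$P\le K\sqrt\Delta\,A^{\rm lin},\qquad A^{\rm lin}\le K\Delta D,\qquad (A^{\rm lin})^2\le K\sqrt\Delta\,PD .$$

Theorem 1 gives $A\le K\bar Q^{1/3}$ up to time $t_f$. We also have $w(t,s)^2\le P_t/P_s$ and $\int_{t-\Delta}^tD\le12\bar Q$. Until the first time at which $\|x^{\rm nl}\|^2=A^{\rm lin}$, Eq. (C8) therefore yields
$$\|x^{\rm nl}_t\|^2\le Ke^{-\Delta/5}+KP_t\int_{t-\Delta}^t\frac{(A_s^{\rm lin})^3}{P_s}\,ds\le Ke^{-\Delta/5}+K\Delta\bar Q^{4/3}A_t^{\rm lin}.$$
The right side is $o(A_t^{\rm lin})$, because $\Delta\ge4/\sigma$ and $\bar Q^{7/3}=o(\sigma^2)$. So that first time never occurs, and the first two claims follow.

Now suppose the protocols are successful. Then $A_J\to0$ and Lemma 1 applies. In the window (5), Eq. (C1) gives $|\alpha-1|=O(\epsilon)$. At $t=t_f+1/\omega$ we thus have $w(t,t_f)\le K$, $\omega\gamma(t,t_f)\to1$ and $\|r^{\rm nl}\|^2=O(\epsilon^2)$. Equations (C8) and (C6) give
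$$C(t,t_f)/A_J\le K\int e^{-1/4y}\lambda(dy)+o(1).$$
The left side is at least $(1-1/L)/e$. If $\omega^2\Delta\to0$, the right side tends to zero. Hence $\omega^2\Delta\ge c$. ∎

### The amplification stage

Consider successful protocols with chaotic targets, $\epsilon\to0$ and $\sigma=O(\epsilon^2)$. The last condition in Eq. (7) is not needed for the lower bound. We may assume $Q=O(\epsilon^2)$.

Put $M(s)=m_{t_f+s/\omega}/\sqrt{A_J}$. Then
$$\int_{-\infty}^0\|M'\|^2ds=\frac{Q}{\omega A_J}=O(1).$$
Along a subsequence, $\|M\|$ therefore converges locally uniformly on $(-\infty,0]$ to an absolutely continuous function $a$. It satisfies $a(0)^2\ge1-1/L$.

Take $s_2<s_1<0$ with $a>0$ on $[s_2,0]$. On the corresponding time interval, $A\asymp\epsilon$. Since $(\alpha S-1)x=\dot m-x^{\rm eq}-n$, we have $\int\|(\alpha S-1)x\|^2dt=O(\epsilon^2)$ there. Equation (C5) then has two consequences:

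- $\int|\alpha-1|\,dt=O(1)$ on this interval, by Cauchy–Schwarz.
- Some time $t_*$ corresponding to a point of $[s_2,s_1]$ has $\|(S-1)x_{t_*}\|^2=O(\epsilon^3)$.

In the window (5) we have $|\alpha-1|=O(\epsilon)$. Hence Lemma 2 applies on $[t_*,t_f+L/\omega]$. The correlation coefficient at rescaled times $s,s'\in[s_1,L]$ tends to $\hat\nu(s-s')$, and Eq. (5) implies
$$\hat\nu(\tau)=\big(1+O(1/L)\big)\operatorname{sech}\tau,\qquad0\le\tau\le L. \tag{D1}$$
Let $\Omega^2=\int k^2d\nu$. We have $\Omega^2\ge2(1-\hat\nu(\tau))/\tau^2$, and the choice $\tau=L^{-1/4}$ gives $\Omega\ge1-O(L^{-1/2})$.

For a partition of $[s_1,0]$ with mesh $h$, the integral $\int\|M'\|^2$ is at least $h^{-1}\sum_j\|M_{j+1}-M_j\|^2$. This sum converges to
$$h^{-1}\sum_j\big[(a_{j+1}-a_j)^2+2a_ja_{j+1}(1-\hat\nu(h))\big].$$
Letting $h\to0$, we obtain
$$\liminf\int_{s_1}^0\|M'\|^2ds\ge\int_{s_1}^0(a'^2+\Omega^2a^2)\,ds\ge\Omega\big(a(0)^2-a(s_1)^2\big).$$
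The left side is bounded independently of $s_1$, so $a^2$ cannot exceed $1/L$ on all of $(-\infty,0]$. Choose $s_1$ to be the last point at which $a^2=1/L$. Then
$$\int_{t_f+s_1/\omega}^{t_f}\dot q\,dt\ge\big(1-O(L^{-1/2})-o(1)\big)\,\omega A_J. \tag{D2}$$
If $\sigma=o(\epsilon^2)$, this is already the lower bound in Eq. (8).

### The waiting stage

It remains to treat $\sigma\asymp\epsilon^2$. Lemma 4 now applies with $\Delta\asymp\omega^{-2}$, so $\lambda$ converges along a subsequence to a compactly supported law $\lambda_\infty$. Comparing Lemma 2 at $t=t'=t_f$ with Eq. (C6) gives
$$\hat\nu(\tau)=\int e^{-\tau^2/4y}\lambda_\infty(dy).$$
Let $y_*$ be the largest point in the support of $\lambda_\infty$. Then $\hat\nu(L)\le e^{-(2L-1)/4y_*}\,\hat\nu(L-1)$. With Eq. (D1), this forces
$$y_*\ge\big(1-O(1/L)\big)L/2 .$$

Fix $0<y<y_*$, and choose $t_0$ with $\gamma(t_f,t_0)=y/\omega^2$. Noise injected before $t_0$ supplies a non-vanishing fraction of $A^{\rm lin}_{t_f}$. Since $A^{\rm lin}_{t_0}\le K$, this requires $w(t_f,t_0)^2\ge c\epsilon$. Conversely, $p_s\ge c\sigma^2$ implies
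$$c\sigma^2w(t,s)^2\kappa(\gamma(t,s))\le A_t^{\rm lin}\le K\qquad\text{for }t_0\le s\le t\le t_f.$$
Because $w(t_f,t_0)=w(t_f,t)\,w(t,t_0)$, these bounds give
$$\sup_{t_0\le t\le t_f}\Big|\int_t^{t_f}(\alpha-1)\Big|=O\big(\ln(1/\sigma)\big),\qquad t_f-t_0\sim y/\omega^2. \tag{D3}$$

Lemma 3 thus applies with $\bar\alpha=1$ to $[t_0,t_f+s_1/\omega]$. The heat released in this interval is at least $(1-o(1))\,\sigma^2y/2\omega^2$. The interval does not overlap the one in Eq. (D2). Adding the two contributions and letting $y\uparrow y_*$, we find
$$Q\ge\big(1-O(L^{-1/2})-o(1)\big)\Big(\omega A_J+\frac{L\sigma^2}{4\omega^2}\Big).$$
By Lemma 1, this is the lower bound in Eq. (8). ∎

## Appendix E: Derivation of the upper bound in Eq. (8) and of Eq. (9)

Jacobi's identity states that $W(y)=\sum_{j\ge0}(-1)^j(2j+1)e^{-(2j+1)^2y}$. Integrating term by term proves Eq. (10) for $\tau>0$, and monotone convergence extends it to $\tau=0$. From the product formula, $W\le e^{-y}$ and $W'/W$ is decreasing. As $y\to0$, we have $W'/W=O(y^{-2})$ and $\ln W\sim-\pi^2/16y$. Hence $y_0\asymp1/\ln(1/\omega)$, and $|\alpha-1|\le K\omega^2\ln^2(1/\omega)$ in the first stage.

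Let $\lambda_\ell$ be the probability law with density proportional to $W(y)/\sqrt y$ on $(0,\ell)$. Put
$$\rho_\ell(\tau)=\int e^{-\tau^2/4y}d\lambda_\ell,\qquad \Omega_\ell^2=\int\frac{d\lambda_\ell}{2y}.$$
To bound the omitted tail in Eq. (10), use $y+\tau^2/4y=\tau+(y-\tau/2)^2/y$ and $\ell=L/2+L^{2/3}$. This gives
$$\rho_\ell(\tau)=\big(1+O(L^{-2})\big)\operatorname{sech}\tau\quad(|\tau|\le L),\qquad \Omega_\ell^2=1+O(L^{-2}). \tag{E1}$$

### The linear heat

The process $x^{\rm lin}$ depends only on $\alpha$. Write $y(t)=\ell-\omega^2t$. Define $F(t)=1/W(y(t))$ in the first stage and $F(t)=\omega^{-3/4}e^{2\omega(t-t_1)}$ in the second. Then $w(t,s)^2=F(t)/F(s)$ for $0\le s\le t$. Put $\bar A_t=\sigma^2F(t)/\omega$.

In the first stage, $F\ge1$ and the bound on $\kappa$ give
$$A^{\rm lin}_t\le K\bar A_t\le K\sigma^2\omega^{-7/4}=O(\epsilon^{9/4}).$$
By Eq. (C3), $|\alpha e^{i\theta}-1|^2p=(\alpha^2-1)p-\dot p+\sigma^2$. The linear part of the heat in this stage is therefore
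$$\frac{\sigma^2t_1}2+\int_0^{t_1}(\alpha^2-1)A^{\rm lin}dt-\big[A^{\rm lin}\big]_0^{t_1}=(1+o(1))\frac{\sigma^2\ell}{2\omega^2}. \tag{E2}$$

Next let $0\le t-t_1\le K\ln(1/\sigma)/\omega$. By Eq. (7), $t-t_1=o(\omega^{-2})$. We split the integrals for $A^{\rm lin}_t$ and $D_t$ according to the injection time $s$.

- For $s\ge0$ with $y(s)\ge6y_0/5$, we have $\omega^2\gamma=y(s)+o(1)$ and $\omega^2\gamma\ge y(s)/12$. Dominated convergence applies, since $W(y)y^{-3/2}$ is integrable. This range gives the main terms.
- The range $s<0$ gives relative contributions $O(\omega^2)$.
- For the remaining $s$ we have $1/F(s)\le\omega^{3/5}$, because $W(6y_0/5)=\omega^{5/8+o(1)}$. They contribute $O(\omega^{3/5}\bar A_t)$ to $A^{\rm lin}_t$. To $D_t$, those with $t-s\ge1/\omega$ contribute $O(\sigma^2F\omega^{11/10})=o(\omega^2\bar A_t)$. The others have $w\le K$ and contribute $O(\sigma^2)$.

Uniformly in such $t$, and with a constant $c_\ell>0$, we obtain
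$$A^{\rm lin}_t\sim c_\ell\bar A_t,\qquad D_t=(\Omega_\ell^2+o(1))\,\omega^2A_t^{\rm lin}+O(\sigma^2). \tag{E3}$$
So the first time $t_f$ at which $A^{\rm lin}=A_J$ lies in this range, and $A_t^{\rm lin}\sim A_Je^{-2\omega(t_f-t)}$. The same splitting shows that $\lambda\to\lambda_\ell$. By Eq. (C4), the linear heat of the second stage is
$$\Big(\frac{1+\Omega_\ell^2}2+o(1)\Big)\omega A_J+o(\sigma^2/\omega^2). \tag{E4}$$

### The nonlinear heat

As long as $\|x^{\rm nl}\|^2\le\bar A$, we have $A\le K\bar A=O(\epsilon)$. Since $f_1'>0$, the equation $f_1(g\sqrt A)=\alpha\sqrt A$ then defines $g$ as a locally Lipschitz function of $A$. It satisfies $g=\alpha+A+O(\epsilon^2)$, so the protocol is well defined and takes values in $[0,g_{\max}]$. Equation (C8) gives
$$\|x_t^{\rm nl}\|^2\le K\bar A_t\int_0^t\bar A_s^2\,ds.$$
The integral is $O(\epsilon^{5/2})$ up to $t_1$ and $O(\epsilon)$ up to $t_f$. The assumption therefore persists, and Eq. (12) follows.

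In the first stage, $\|\dot x^{\rm nl}\|^2\le K(\|x^{\rm nl}\|^2+A^3)\le K\epsilon^{5/2}\bar A$. Its integral is $o(\sigma^2/\omega^2)$.

The second stage needs a sharper estimate. Put $\bar n_t=\int_0^te^{-(t-s)}n_s\,ds$, which is the projection of $x_t^{\rm nl}$ on $\ker S^*$. Put also $v=S^*\dot x^{\rm nl}=(\alpha-S^*)x^{\rm nl}$. Since $\alpha$ is constant,
$$\dot x^{\rm nl}=Sv+n-\bar n,\qquad \dot v=(\alpha S-1)v+\alpha(n-\bar n).$$
Let $V$ be the supremum of $\|\dot x^{\rm nl}\|^2$ over this stage. By Eqs. (C4) and (E3), $\|\dot m\|^2\le K\epsilon^3+V$.

Up to an error $O(\epsilon A^{3/2})$ in norm, $n$ is the projection of $-\eta^3/3$ on $\ker S^*$. Gaussian moment bounds thus give, for $t_1\le s\le t$,
$$\|n_t-n_s\|\le K\bar A_t\big(\|x_t-x_s\|+\epsilon^{3/2}\big)\le K\bar A_t(1+t-s)\sqrt{\epsilon^3+V}.$$
For $s<t_1$ we use $\|n_s\|^2\le K\bar A_{t_1}^3$. Averaging over $s$,
$$\|n_t-\bar n_t\|^2\le K\bar A_t^2(\epsilon^3+V)+K\bar A_{t_1}^3e^{-(t-t_1)}.$$
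Apply Eq. (C7) to $v$, using $\|v_{t_1}\|^2\le K\epsilon^{5/2}\bar A_{t_1}$ and $\int_{t_1}^{t_f}\bar A=O(1)$. We find
$$\|\dot x_t^{\rm nl}\|^2\le K\bar A_t(\epsilon^{5/2}+V).$$
Taking the supremum gives $V=O(\epsilon^{7/2})$. The nonlinear heat of this stage is then $O(\epsilon^{5/2})$, which is negligible. The total heat is asymptotic to the sum of Eqs. (E2) and (E4), as Eq. (8) requires.

### Success of the protocol

Shift time so that $t_f=0$, and write $w_t=w(t,0)$. The gain is now $J$. While $A=O(\epsilon)$, Eq. (C1) and Lemma 1 give
$$\frac{d}{dt}\ln w_t=\alpha-1=A_J-A_t+O(\epsilon^2). \tag{E5}$$
Apply Lemma 2 with $z=x^{\rm lin}_0$, up to time $L/\omega$ or until $A=2A_J$. Its hypothesis on $z$ follows from Eq. (E3), and Eq. (C6) identifies $\hat\nu=\rho_\ell$.

In particular $A_t=A_Jw_t^2(1+o(1))$. Equation (E5) then forces $w_t\to1$ uniformly, so $A$ never reaches $2A_J$. Throughout the window,
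$$C(t,s)=A_J\big[\rho_\ell(\omega(t-s))+o(1)\big].$$
By Eq. (E1) and Lemma 1, Eq. (5) holds for $L\ge L_0$ and small $\epsilon$.

### Persistence

Define
$$\tilde C(t,t')=\frac{C(t,t')}{A_Jw_tw_{t'}},\qquad C_*(t,t')=e^{\omega^2(t+t')/2}\operatorname{sech}\omega(t-t'),\qquad E(t)=\sup_{[0,t]^2}|\tilde C-C_*|.$$
We work for $t\le c_0L/\omega^2$, as long as $E\le1/4$ and $|w_t^{-2}-e^{\omega^2t}|\le1/2$. Then $A=O(\epsilon)$ and $\gamma(t,s)=t-s+O(1)$. Equation (E5) becomes $\frac{d}{dt}w_t^{-2}=2A_J(\tilde C(t,t)-w_t^{-2})+O(\epsilon^2)$, and hence
$$|w_t^{-2}-e^{\omega^2t}|\le E(t)+o(1). \tag{E6}$$

The contributions of $x_0^{\rm nl}$ and of new noise to $x_t$ have squared norm $o(\epsilon)$. By Eq. (A1), $(n_s,n_{s'})=\frac23C(s,s')^3+O(\epsilon^4)$. The spectral densities of $x_0^{\rm lin}$ are monotone in $|k|$, so they converge to that of $\nu$ almost everywhere, and hence in $L^1$.

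The kernel $\mathcal K(\gamma,\cdot)$ is the probability density of $|\sqrt\gamma+Z_c|^2$, where $Z_c$ is a standard complex Gaussian. In particular it integrates to one. Duhamel's formula and Eq. (C2) therefore give, uniformly,
$$\tilde C(t,t')=\int e^{ik\omega(t-t')-k^2\omega^2(t+t')/2}\,d\nu+2\omega^2\!\int_0^t\!\!\int_0^{t'}\!\mathcal K\big(\gamma(t,s),\gamma(t',s')\big)\,w_s^2w_{s'}^2\,\tilde C(s,s')^3\,ds'ds+o(1). \tag{E7}$$

Under $\mathcal K(\gamma,\cdot)$, the variable $\omega(\gamma'-\gamma)$ is asymptotically a centred Gaussian of variance $2\omega^2\gamma$. The function $c(\vartheta,\tau)=e^\vartheta\operatorname{sech}\tau$ solves the heat equation $\partial_\vartheta c=\partial_\tau^2c+2e^\vartheta\operatorname{sech}^3\tau$. By Duhamel's formula for this equation, $C_*$ also satisfies Eq. (E7) after two substitutions: $w_s^2$ becomes $e^{-\omega^2s}$, and $\nu$ becomes the law $\nu_*$ with $\hat\nu_*=\operatorname{sech}$. The error is uniform, since all terms vanish when $\omega|t-t'|\to\infty$.

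We subtract the two equations. By Eq. (10), $\nu$ and $\nu_*$ differ by $O(e^{-L/2})$ in total variation. By Eq. (E6), the factors multiplying $\mathcal K$ differ by at most $K_1(E(s)+E(s'))+o(1)$, with $K_1$ absolute. Both marginals of $\mathcal K$ integrate to at most $1+o(1)$, so
$$E(t)\le O(e^{-L/2})+o(1)+5K_1\omega^2\int_0^tE(s)\,ds .$$
With $c_0=1/(20K_1)$, Gronwall's lemma gives $E\le O(e^{-L/4})+o(1)$. Our two working assumptions therefore persist. Equation (9) follows from Eq. (E6) and Lemma 1. This completes the proof of Theorem 2. ∎

## Appendix F: Derivation of Eqs. (13) and (14)

Suppose that successful protocols with chaotic targets have $Q=O(\sigma)$. Lemma 4 gives $\epsilon\to0$ and $\epsilon^2\ge c\sigma$. Equation (D2) then gives $\epsilon^2\le KQ$. Thus $\epsilon\asymp\sqrt\sigma$, which lies in the regime (7).

For (a), the right side of Eq. (8) has minimum $3^{1/4}\sqrt L\,\sigma$, attained at $\epsilon^4=3\sqrt3L\sigma^2/4$. This target exists by Lemma 1, so Theorem 2 gives the upper bound. Nearly optimal protocols then have $Q=O(\sigma)$. By the previous paragraph Theorem 2 applies to their targets, and it gives the lower bound.

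For (b), suppose $Q=o(\sigma^{6/7})$ along a sequence with $\epsilon\le\sigma^{4/7}$. Lemma 4 gives $\bar Q\ge c\sigma^2/\epsilon^2\ge c\sigma^{6/7}$, a contradiction.

For (c), use Eq. (D3) with $y=1$, so that $t_f-t_0\asymp1/\sigma$. By Eq. (C1) and Lemma 4,
$$\int_{t_0}^{t_f}|g-\alpha|\,dt\le K\int_{t_0}^{t_f}A\,dt\le\frac K\sigma\big(Q+\sigma^2(t_f-t_0)\big)=O(1).$$
This proves Eq. (14).

Finally, suppose a quench or ramp had $Q=O(\sigma)$, and let its gain cross one at time $t_f-s_*$. For $s\le s_*$ the integral in Eq. (14) is at least $\epsilon s/2$. Hence $s_*=O(\ln(1/\sigma)/\epsilon)=o(1/\sigma)$. Before time $t_f-2s_*$ the gain is at most $1-\epsilon$. At $s=c/\sigma$ the integral is therefore at most $-c\epsilon/2\sigma$, which has magnitude of order $\sigma^{-1/2}$. This contradicts Eq. (14). ∎
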